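# Lower Bounds for Linearizing Dense and Sparse Instances of Polynomial Integer Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximation schemes of Arora, Karger and Karpinski work by *linearization*: they cover the Boolean cube by convex sets, on each of which the polynomials of an integer program are close (from above and below) to affine functions. We prove unconditional lower bounds on the number of sets needed.

Our main result applies to every quadratic polynomial, dense or sparse. If $N$ sets achieve additive error $\Delta$, then the coefficient matrix is within $O(\Delta)$ in cut norm of a matrix of rank $O(\log 2N)$, with absolute constants. Thus low-rank structure, known to be sufficient for the method, is also necessary.

For smooth programs of fixed degree $d\ge2$ with $n$ variables, $K$ constraints and error $\epsilon n^d$ ($\epsilon$ small, $n$ large), we show that the worst-case number of sets is $2^{\Theta(\min\{n,\ \epsilon^{-2}+\epsilon^{-1}\log K\})}$. We also exhibit a sparse cubic polynomial that has polynomial-size linearizations at every fixed relative error but no low-rank approximation. The lower bounds concern this method, not arbitrary algorithms.

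## 1 Introduction

A nonlinear integer program can often be approximated by trying many linear programs. One guesses a little information about the optimum, uses it to replace each polynomial by a linear function, solves the relaxation, and rounds the variables independently. Arora, Karger and Karpinski [AKK99] showed that for *smooth* programs, which include dense instances of MAX-CUT and MAX-$k$-SAT, it is enough to guess the values of a small random set of variables. They called this *exhaustive sampling*.

Their paper ends with two suggestions. The first is that reducing quadratic programs to linear ones might also work on non-dense instances, if sampling were replaced by something better. The second is that such a replacement might remove the sampling error, which is of order $n^2$, while rounding loses only about $n^{3/2}$.

This paper determines how far these suggestions can be carried. We allow an arbitrary replacement for sampling, with unlimited computing power, and count only the convex programs it produces. The quadratic instances on which it can succeed turn out to be those that are close to low rank. In degree three, by contrast, the method reaches instances with no such structure.

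### 1.1 Linearizations

We use $\pm1$ variables and write $Q=[-1,1]^n$. The letters $C,c$ denote positive absolute constants.

**Definition 1.1.** A *$\Delta$-linearization* of polynomials $p_1,\dots,p_K$ is a family of convex subsets of $Q$, called *pieces*, that covers $\{-1,1\}^n$, such that on each piece every $p_t$ is within $\Delta$ of some affine function. The least number of pieces is $N_\Delta$. If the pieces must cover all of $Q$, the least number is $\overline N_\Delta$.

A *$\Delta$-cover* of a system of constraints $l_t\le p_t(x)\le u_t$ is a family of convex subsets of $Q$ whose union contains every feasible Boolean point, and all of whose points satisfy the constraints to within $\Delta$.

**Definition 1.2.** *Exhaustive sampling of $s$ variables achieves error $\Delta$* if there is a distribution on the variables, and a rule of the following kind. To each sample of $s$ variables and each assignment to them, the rule attaches a convex subset of $Q$ on which every $p_t$ is within $\Delta$ of an affine function. For each Boolean $x$, with probability at least $1/2$ over $s$ independent draws, $x$ lies in the set attached to its own values on the sample.

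In that case some $n+1$ samples serve all Boolean points, so $N_\Delta\le(n+1)2^s$.

Call a polynomial *smooth of degree $d$* if its degree is at most $d$ and each degree-$i$ coefficient has absolute value at most $n^{d-i}$. (Passing between $0/1$ and $\pm1$ variables changes these bounds by a factor depending only on $d$.) Procedure `Linearize` of [AKK99] is a rule as in Definition 1.2. For $K$ smooth polynomials of fixed degree it gives $N_{\epsilon n^d}\le (Kn)^{O(1/\epsilon^2)}$.

### 1.2 Quadratic Programs

Let $p(x)=x^TAx+b^Tx+b_0$, where $A\ne0$ is real and symmetric. A *weighting* is a diagonal matrix $D$ with positive diagonal. Write $A_D=D^{-1/2}AD^{-1/2}$. Our main theorem makes no assumption on the density, signs or magnitudes of the entries of $A$.

**Theorem 1.3.** *Suppose $p$ has a $\Delta$-linearization with $N$ pieces, where $\Delta>0$. Then there is a weighting $D$ with $\operatorname{Tr}D\le C\Delta$ such that $A_D$ has at most $C\ln 2N$ eigenvalues outside $[-1,1]$. In particular $A=L+R$, where*
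$$\operatorname{rank}L\le C\ln 2N\qquad\text{and}\qquad \max_{x,y\in Q}|x^TRy|\le C\Delta .$$

The last maximum is the cut norm of $R$ up to a factor of 4. For graphs, the theorem says that the method requires low threshold rank, apart from a few edges.

**Corollary 1.4.** *Let $G=(V,E)$ have no isolated vertices, and suppose its cut polynomial $\sum_{ij\in E}(1-x_ix_j)/2$ has an $\epsilon|E|$-linearization with $N$ pieces. For every $\theta>0$ there is a set $U\subseteq V$ of total degree $O(\epsilon|E|/\theta)$ such that the normalized adjacency matrix of $G$, restricted to $V\setminus U$, has $O(\ln 2N)$ eigenvalues outside $[-\theta,\theta]$.*

Theorem 1.3 is tight on every instance up to a factor logarithmic in the relative error. When the pieces must cover $Q$, we find the order of $\ln\overline N$ exactly, up to constant factors in the error. Put $W=\sum_{i,j}|A_{ij}|$ and
$$\Psi_\Delta=\inf_{\operatorname{Tr}D\le\Delta}\ \sum_k\max\{0,\ \ln|\lambda_k(A_D)|\}.$$

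**Theorem 1.5.**

*(a) Let $0<\epsilon\le1$. If $\operatorname{Tr}D\le\epsilon W$ and $A_D$ has $m$ eigenvalues outside $[-1,1]$, then $\ln N_{24\epsilon W}\le3m\ln(1/\epsilon)$.*

*(b) For every $\Delta>0$, we have $\ln\overline N_{12\Delta}\le3\Psi_\Delta$ and $\Psi_{C\Delta}\le C\ln2\overline N_\Delta$.*

The next theorem shows that no replacement for sampling can do much better than sampling with suitable probabilities.

**Theorem 1.6.** *Let $0<\epsilon\le1$. If $p$ has an $\epsilon W$-linearization with $N$ pieces, then exhaustive sampling of $O(\epsilon^{-1}\ln2N)$ variables, from a distribution depending on $A$, $\epsilon$ and $N$, achieves error $O(\epsilon W)$.*

### 1.3 Smooth Programs and Higher Degree

For the programs treated in [AKK99] we determine the worst case in all three parameters.

**Theorem 1.7.** *Fix $d\ge2$. There are $\epsilon_0>0$ and $n_0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $n\ge n_0$ and $K\ge1$. Let $\beta=\min\{n,\ \epsilon^{-2}+\epsilon^{-1}\ln K\}$.*

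*(a) Any $K$ smooth polynomials of degree $d$ have an $\epsilon n^d$-linearization with $2^{O(\beta)}$ pieces. Exhaustive sampling of $O(\epsilon^{-2}+\epsilon^{-1}\ln K)$ uniformly chosen variables also achieves this error.*

*(b) There is a feasible system of $K$ smooth constraints of degree $d$, every $\epsilon n^d$-cover of which has $2^{\Omega(\beta)}$ pieces.*

*The implied constants depend only on $d$.*

So the sampling error cannot be removed. With polynomially many convex programs, the worst-case error is $\Omega(n^2/\sqrt{\log n})$ for one quadratic constraint, and $\Omega(n^2)$ for $n^{\Omega(1)}$ of them.

Finally, Theorem 1.3 has no analogue for cubics. For $n$ a power of two, index $3n$ variables by three copies of $\mathbb F_2^{\log_2n}$ and put
$$p_\oplus(x,y,z)=\sum_{a,b}x_ay_bz_{a+b}.$$
This is a sparse MAX-3-XOR objective, with $n^2$ terms rather than $\Omega(n^3)$.

**Theorem 1.8.**

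*(a) For sufficiently small $\epsilon$ and $n\ge n_0(\epsilon)$, we have $N_{\epsilon n^2}(p_\oplus)=n^{\Theta(1/\epsilon^2)}$. The upper bound is achieved by exhaustive sampling.*

*(b) Every linear subspace of codimension at most $cn^{1/3}$ contains a point of $[-1,1]^{3n}$ at which $p_\oplus\ge0.9n^2$.*

By (b), any sum of at most $cn^{1/3}$ rank-one tensors differs from $p_\oplus$ by at least $0.9n^2$ somewhere on the cube. So does any polynomial in the ideal generated by that many linear forms.

*Remark.* These are lower bounds for linearizations, not for all algorithms. A perfect matching has a trivial maximum cut, yet needs $2^{\Omega(n)}$ pieces at small constant relative error. Like `Linearize`, our definition also asks for a two-sided approximation.

### 1.4 Our Methods

Two points $x,y$ cannot share a piece if $|(x-y)^TA(x-y)|$ is large. It is natural to look for many such points near a subspace spanned by eigenvectors with large positive eigenvalues. There are two difficulties.

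First, that subspace may hardly meet the cube. We choose the weighting $D$ by minimizing a potential function. At the minimum, a Gaussian vector built from the large eigenvectors has variance at most 1 in every coordinate, so it is close to a constant multiple of the cube.

Second, moving this vector into a piece introduces a small error, and negative eigenvalues of unbounded size can amplify that error until it cancels everything. Here we use convexity. We slice each piece by a subspace that removes the large negative eigenvalues, and show that the slices are small. It follows that the piece captures exponentially little Gaussian measure.

### 1.5 Related Work

Frieze and Kannan [FK99] explained the success of dense approximation schemes by a low-rank approximation in cut norm. Oveis Gharan and Trevisan [OT15] extended this to graphs of low threshold rank; see also [BV22, AHRS25]. Our upper bound in Theorem 1.5 is a form of subspace enumeration [Kol11, ABS10]. These works show that low rank suffices, and Theorem 1.3 is a converse. Covering conditions also appear, as sufficient conditions, in the study of mean-field approximation [CD16, Aus19].

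For a single dense objective, $2^{O(1/\epsilon^2)}$ guesses were already known to suffice for optimization [MS08]. Fotakis, Lampis and Paschos [FLP16] extended exhaustive sampling to sparser instances at subexponential cost. For many nonlinear constraints, we know of no earlier bound on the number of pieces better than that of [AKK99].

The midpoint argument for bounding the number of convex sets or integer variables is due to Lubin, Zadik and Vielma [LZV17]. The case $N=1$ of Theorem 1.3 is essentially Grothendieck's factorization theorem, and Gaussian truncation is borrowed from a standard proof of it (see [AN06, Pis12]). Our weighting is a variant of Lewis's change of density [Lew78], and the zonotope estimate in Section 4 follows Ball [Bal91]. Comparisons between approximation numbers and entropy or volume numbers of operators appear in [GKS87, PT89]. Entropy numbers would here measure sets on which $\|A(x-y)\|_1$ is small, which is a stronger requirement than ours.

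The Fourier expansion of $p_\oplus$ is familiar from linearity testing [BCH+96] and arithmetic regularity [Gre05].

### 1.6 Paper Organization

Section 2 collects some elementary facts. Section 3 proves Theorem 1.3 and Corollary 1.4, and Section 4 proves Theorems 1.5 and 1.6. Smooth programs are treated in Section 5, and the cubic example in Section 6.

## 2 Basic Observations

We write $|\cdot|$ for Euclidean length and $q(x)=x^TAx$. Pieces may be assumed closed.

**Lemma 2.1.** *Let $S$ be convex. If $p$ is within $\Delta$ of an affine function on $S$, then $|q(x-y)|\le8\Delta$ for all $x,y\in S$. Conversely, if $|q(x-y)|\le\Delta$ for all $x,y\in S$, then $p$ is within $\Delta$ of an affine function on $S$.*

*Proof.* For the first claim use $p(x)+p(y)-2p(\frac{x+y}2)=q(x-y)/2$. For the second, fix $y\in S$ and use $p(x)=p(y)+\nabla p(y)^T(x-y)+q(x-y)$. □

**Lemma 2.2.** *A $\Delta$-linearization with $N$ pieces gives a $2\Delta$-cover, with at most $N$ pieces, of any system of constraints on the same polynomials. Conversely, suppose the range of $p$ on $Q$ lies in a union of $h$ intervals $I$ of length $\Delta$, and each constraint $p\in I$ has a $\Delta$-cover with at most $N$ pieces. Then $N_{2\Delta}(p)\le hN$.*

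*Proof.* For the first claim, impose on each piece the constraints, relaxed by $\Delta$, with each $p_t$ replaced by its affine approximation. For the second, take all the covers together; $p$ is within $2\Delta$ of a constant on each piece. □

A linearization need only cover the vertices of $Q$, but it comes close to covering the rest.

**Lemma 2.3.** *If convex sets $S_1,\dots,S_N$ cover $\{-1,1\}^n$, then every $y\in Q$ is within distance $\sqrt{2\ln N}$ of some $S_j$.*

*Proof.* Let $Z\in\{-1,1\}^n$ have independent coordinates and mean $y$. Choose $j$ with $\Pr[Z\in S_j]\ge1/N$. The point $z=\mathbb E[Z\mid Z\in S_j]$ lies in $S_j$. Put $u=z-y$. By Jensen's inequality and Hoeffding's lemma,
$$N^{-1}e^{|u|^2}\le\mathbb E\,e^{\langle u,Z-y\rangle}\le e^{|u|^2/2}.\qquad\square$$

## 3 The Lower Bound for Quadratic Programs

In this section we prove Theorem 1.3. We first choose the weighting, and then show that it leaves few large eigenvalues.

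### 3.1 Choosing the Weighting

Let $\psi(\lambda)$ equal $0$ for $|\lambda|\le1$, equal $|\lambda|-1$ for $1\le|\lambda|\le2$, and equal $1$ for $|\lambda|\ge2$. Functions of a symmetric matrix are applied to its eigenvalues.

**Lemma 3.1.** *For all $\tau,\xi>0$ there is a weighting $D=\operatorname{diag}(d_i)$ such that*
$$d_i=\xi+\tau\,\psi(A_D)_{ii}\qquad\text{for every }i.$$

*Proof.* Let $\varphi(\lambda)=\int_0^{|\lambda|}\psi(t)\,dt/t$. This function is nonnegative and continuously differentiable, and $\lambda\varphi'(\lambda)=\psi(\lambda)$. For $y\in\mathbb R^n$ let $M(y)=A_D$ with $d_i=e^{y_i}$, and set
$$\Phi(y)=\sum_i(e^{y_i}-\xi y_i)+\tau\operatorname{Tr}\varphi(M(y)).$$
Since $\Phi(y)\to\infty$ as $|y|\to\infty$, it has a minimum.

The derivative of $M\mapsto\operatorname{Tr}\varphi(M)$ in direction $H$ is $\operatorname{Tr}(\varphi'(M)H)$. Also $\partial M/\partial y_i=-(e_ie_i^TM+Me_ie_i^T)/2$. Hence $\partial\Phi/\partial y_i=d_i-\xi-\tau\psi(M)_{ii}$, and this vanishes at the minimum. □

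Fix a $\Delta$-linearization $S_1,\dots,S_N$ of $p$, and put
$$r=\ln2N,\qquad\tau=\Delta/r,\qquad\xi=\min\{\tau,\Delta/n\},\qquad\eta=10^{-5}.$$
Take $D$ from Lemma 3.1. Let $M=A_D$ have eigenvalues $\lambda_k$ and orthonormal eigenvectors $v_k$. Define $\mu=\operatorname{Tr}\psi(M)$ and $T=(D/\tau)^{1/2}$. Then
$$\operatorname{Tr}D\le\Delta(1+\mu/r),\qquad\|T\|\le\sqrt2,\qquad\psi(M)_{ii}\le d_i/\tau,\qquad q(x)=\tau\,(Tx)^TM(Tx).\tag1$$

**Proposition 3.2.** $\mu\le16\eta^{-4}r$.

Suppose not. Replacing $p$ by $-p$ if necessary, assume that the positive eigenvalues contribute at least half of $\mu$. Define
$$J=\{k:\lambda_k>1\text{ or }\lambda_k\le-2\},\qquad V=\operatorname{span}\{v_k:k\in J\},\qquad\nu=\sum_{k\in J}\psi(\lambda_k).$$
Let $\Pi$ be the orthogonal projection onto the span of the $v_k$ with $\lambda_k\le-2$. Each of these eigenvalues contributes 1 to $\nu$, and together they contribute no more than the positive ones. Therefore
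$$\nu\ge8\eta^{-4}r\qquad\text{and}\qquad\operatorname{rank}\Pi\le\nu/2.\tag2$$

### 3.2 Trimming the Pieces

Let $g=\sum_{k\in J}\psi(\lambda_k)^{1/2}g_kv_k$, where the $g_k$ are independent standard Gaussians. Thus $g\in V$ and $\mathbb E|g|^2=\nu$. Define the convex sets
$$B_j=\{u\in\eta^{-1}TS_j:\ |u|\le3\sqrt\nu,\ \operatorname{dist}(u,V)\le2\eta\sqrt\nu\}.$$

**Lemma 3.3.** *With probability at least $1/2$, the vector $g$ is within $2\eta\sqrt\nu$ of some $B_j$.*

*Proof.* Let $X=T^{-1}g$. By (1), each $X_i$ is a centered Gaussian of variance $\sigma_i^2\le1$. Moreover $\sum_i(d_i/\tau)\sigma_i^2=\nu$.

Obtain $Y$ from $X$ by truncating each coordinate to $[-1/\eta,1/\eta]$. Then $|X_i-Y_i|\le\eta X_i^2/4$, so
$$\mathbb E|g-TY|^2\le\sum_i\frac{d_i}\tau\cdot\frac{3\eta^2\sigma_i^4}{16}\le\frac{3\eta^2\nu}{16}.$$
By Markov's inequality, with probability at least $1-\frac3{16}-\frac14>\frac12$ we have both $|g-TY|\le\eta\sqrt\nu$ and $|g|\le2\sqrt\nu$. Assume this happens.

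Since $\eta Y\in Q$, Lemma 2.3 gives a piece $S_j$ and a point $z\in S_j$ with $|\eta Y-z|\le\sqrt{2r}$. The point $u=\eta^{-1}Tz$ satisfies $|TY-u|\le2\sqrt r/\eta\le\eta\sqrt\nu$, by (1) and (2). So $|g-u|\le2\eta\sqrt\nu$, and this also shows that $u\in B_j$. □

### 3.3 Covering a Trimmed Piece

**Lemma 3.4.** *Each $B_j$ can be covered by at most $(3/\eta)^{\nu/2}$ balls of radius $27\eta\sqrt\nu$.*

*Proof.* Assume $B_j$ is nonempty, and let $H=B_j-B_j$. This set is compact, convex and symmetric about the origin, and $B_j$ lies in a translate of it. Every $w\in H$ satisfies
$$|w|\le6\sqrt\nu,\qquad\operatorname{dist}(w,V)\le4\eta\sqrt\nu,\qquad w^TMw\le\frac{8\Delta}{\tau\eta^2}\le\eta^2\nu,$$
the last by Lemma 2.1, (1) and (2).

We first bound the slice $H\cap\ker\Pi$. Write a point of the slice as $w=w_++w_0$, with $w_+\in V$ and $w_0\perp V$. The vector $w_+$ involves only eigenvalues above 1, and $w_0$ only eigenvalues in $(-2,1]$. Hence
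$$w^TMw\ge|w_+|^2-2|w_0|^2=|w|^2-3|w_0|^2.$$
It follows that $|w|^2\le\eta^2\nu+48\eta^2\nu$, that is,
$$|w|\le7\eta\sqrt\nu\qquad\text{for all }w\in H\cap\ker\Pi.\tag3$$

The set $\Pi H$ is the unit ball of a norm on a space of dimension at most $\nu/2$. By the usual volume bound for nets, there are at most $(1+2/\eta)^{\nu/2}$ points $w_i\in H$ such that the sets $\Pi w_i+\eta\,\Pi H$ cover $\Pi H$.

Given $w\in H$, choose $i$ and $w'\in H$ with $\Pi w=\Pi w_i+\eta\Pi w'$. The point $(w-w_i-\eta w')/3$ lies in $H\cap\ker\Pi$. By (3),
$$|w-w_i|\le21\eta\sqrt\nu+\eta|w'|\le27\eta\sqrt\nu.\qquad\square$$

**Lemma 3.5.** *For every $a\in\mathbb R^n$ and $t>0$, we have $\Pr[|g-a|\le t\sqrt\nu]\le(et^2)^{\nu/2}$.*

*Proof.* By Markov's inequality and Gaussian integration, the probability is at most
$$e^{\nu/2}\,\mathbb E\,e^{-|g-a|^2/2t^2}\le e^{\nu/2}\prod_{k\in J}\bigl(1+\psi(\lambda_k)t^{-2}\bigr)^{-1/2}.$$
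Now use $1+\psi t^{-2}\ge(1+t^{-2})^\psi$, which holds for $0\le\psi\le1$. □

### 3.4 Proof of the Main Theorem

By Lemmas 3.3 and 3.4, with probability at least $1/2$ the vector $g$ lies in one of at most $N(3/\eta)^{\nu/2}$ fixed balls of radius $29\eta\sqrt\nu$. Lemma 3.5 gives
$$\tfrac12\le N\,(3e\cdot29^2\eta)^{\nu/2}\le Ne^{-\nu}.$$
Thus $\nu\le r$, contradicting (2). This proves Proposition 3.2.

Consider the weighting $D'=2D$. By (1), its trace is $O(\Delta)$. The matrix $A_{D'}=M/2$ has at most $\mu=O(r)$ eigenvalues outside $[-1,1]$. Split $A_{D'}=M_1+M_0$, where $M_1$ carries those eigenvalues, and put
$$L=D'^{1/2}M_1D'^{1/2},\qquad R=D'^{1/2}M_0D'^{1/2}.$$
For $x,y\in Q$ we have $|x^TRy|\le|D'^{1/2}x|\,|D'^{1/2}y|\le\operatorname{Tr}D'$. This proves Theorem 1.3. □

### 3.5 Consequences

**Corollary 3.6.** *If $p$ has a $\Delta$-linearization with $N$ pieces, then the singular values $s_1\ge s_2\ge\cdots$ of $A$ satisfy $\sum_{k>C\ln2N}s_k\le C\Delta$.*

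*Proof.* The matrix $R$ above has trace norm at most $\|D'^{1/2}\|_F^2=\operatorname{Tr}D'$. Also $s_{k+\operatorname{rank}L}(A)\le s_k(R)$. □

*Proof of Corollary 1.4.* Here $-4A$ is the adjacency matrix. Take $D$ from Theorem 1.3, and let $U=\{v:4d_v>\theta\deg v\}$. The total degree of $U$ is at most $4\operatorname{Tr}D/\theta$.

On a subspace of codimension at most $C\ln2N$ we have $|x^TAx|\le x^TDx$. For vectors in this subspace that vanish on $U$, it follows that $|x^T(4A)x|\le\theta\sum_vx_v^2\deg v$. The Courant–Fischer theorem now bounds the number of eigenvalues above $\theta$, and the number below $-\theta$, by $C\ln2N$ each. □

*Remark.* Theorem 1.3 also applies to formulations with unbounded integer variables. Suppose a mixed-integer convex formulation with $h$ integer variables describes a set that contains $(x,p(x))$ for all Boolean $x$, and contains only pairs $(x,t)$ with $|t-p(x)|\le\Delta$. As in [LZV17], group the Boolean points by the parities of their integer variables. Midpoints within a group are feasible, so $|q(x-y)|\le4\Delta$ there. The identity
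$$2(x-y)^TA(x'-y')=q(x-y')+q(y-x')-q(x-x')-q(y-y')$$
extends this, with bound $8\Delta$, to the convex hull of the group. Hence $N_{8\Delta}\le2^h$.

## 4 Matching Bounds for Quadratic Programs

In this section we prove Theorems 1.5 and 1.6. Given a weighting $D$, let $P$ be the orthogonal projection onto the eigenvectors of $A_D$ with $|\lambda_k|\ge2$. Let $\Lambda$ be the restriction of $A_D$ to the range of $P$. For $x,y\in Q$ and $u=PD^{1/2}(x-y)$,
$$|q(x-y)-u^T\Lambda u|\le8\operatorname{Tr}D.\tag4$$

### 4.1 Enumerating the Large Eigenspace

We prove $\ln\overline N_{12\Delta}\le3\Psi_\Delta$. Let $\operatorname{Tr}D\le\Delta$ and $m=\operatorname{rank}P$. The set $PD^{1/2}Q$ lies in the $m$-dimensional ball of radius $\sqrt\Delta$. This ball contains the ellipsoid $\{u:u^T|\Lambda|u\le\Delta\}$. By comparing volumes, the ball is covered by at most
$$3^m|\det\Lambda|^{1/2}\le|\det\Lambda|^3$$
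translates of the ellipsoid.

The preimages of these translates in $Q$ are convex and cover $Q$. By (4), $|q(x-y)|\le12\Delta$ on each of them. Apply Lemma 2.1, and take the infimum over $D$.

For Theorem 1.5(a), let $D_0$ be the diagonal matrix of absolute row sums of $A$. Then $\operatorname{Tr}D_0=W$ and $-D_0\preceq A\preceq D_0$. Put $D^*=D+\epsilon D_0$. All eigenvalues of $A_{D^*}$ have absolute value at most $1/\epsilon$. Since $D^*\succeq D$, no more of them lie outside $[-1,1]$ than for $A_D$. So $\Psi_{2\epsilon W}\le m\ln(1/\epsilon)$, with $m$ as in the theorem, and (a) follows.

### 4.2 A Volume Bound

We next prove $\Psi_{C\Delta}\le C\ln2\overline N_\Delta$. Let $S_1,\dots,S_N$ be a $\Delta$-linearization that covers $Q$, and take $r,\tau,D,T$ as in Section 3.1. By Proposition 3.2, $\operatorname{Tr}D=O(\Delta)$. It suffices to show that $\ln|\det\Lambda|=O(r)$, since the weighting $2D$ then gives the claim. Assume $m=\operatorname{rank}P\ge1$, and measure volumes in the range of $P$.

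The vectors $a_i=Pe_i$ satisfy $\sum_ia_ia_i^T=P$. They also satisfy $|a_i|^2\le d_i/\tau$, by (1). The set $PTQ$ is the zonotope generated by the vectors $(d_i/\tau)^{1/2}a_i$. By Hadamard's inequality and the Cauchy–Binet formula,
$$\operatorname{vol}(PTQ)\ge2^m\sum_{|I|=m}|\det(a_i)_{i\in I}|\prod_{i\in I}|a_i|\ge2^m\sum_{|I|=m}\det(a_i)_{i\in I}^2=2^m.$$
Hence for some $j$ the symmetric convex body $H=PT(S_j-S_j)$ has volume at least $1/N$.

By (4) and Lemma 2.1, every $u\in H$ satisfies $|u^T\Lambda u|\le\alpha$, where $\alpha=8(\Delta+\operatorname{Tr}D)/\tau=O(r)$. Applying this to $(u\pm v)/2$ gives $|u^T\Lambda v|\le2\alpha$ for all $u,v\in H$. That is, $\Lambda H\subseteq2\alpha H^\circ$, where $H^\circ$ is the polar body.

The Blaschke–Santaló inequality (see [Pis89]) says that $\operatorname{vol}(H)\operatorname{vol}(H^\circ)$ is at most the squared volume of the Euclidean unit ball, and so at most $(2\pi e/m)^m$. Therefore
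$$|\det\Lambda|\,N^{-2}\le(4\pi e\alpha/m)^m\le e^{4\pi\alpha}.$$
This completes the proof of Theorem 1.5. □

### 4.3 Sampling with Weights

*Proof of Theorem 1.6.* Take $D$ from Theorem 1.3 and form $D^*=D+\epsilon D_0$ as in Section 4.1. Put $\Delta^*=\operatorname{Tr}D^*=O(\epsilon W)$. Let $F=\sum|\lambda_k|v_kv_k^T$, summed over the eigenvalues of $A_{D^*}$ outside $[-1,1]$. Then $\operatorname{Tr}F=O(\epsilon^{-1}\ln2N)$. With $\Gamma=F^{1/2}(D^*)^{1/2}$, we have
$$|q(y-y')|\le|\Gamma(y-y')|^2+4\Delta^*\qquad\text{for all }y,y'\in Q.$$

Draw $s=\max\{1,\lceil\operatorname{Tr}F\rceil\}$ variables, choosing $i$ with probability $\pi_i=D^*_{ii}/\Delta^*$. Let $\hat u$ be the sample average of $x_i\Gamma e_i/\pi_i$. It has mean $\Gamma x$, and
$$\mathbb E|\hat u-\Gamma x|^2\le\frac1s\sum_i\frac{D^*_{ii}F_{ii}}{\pi_i}\le\Delta^*.$$
So with probability at least $1/2$, the point $x$ lies in $\{y\in Q:|\Gamma y-\hat u|^2\le2\Delta^*\}$. On this convex set $|q(y-y')|\le12\Delta^*$, and Lemma 2.1 applies. □

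## 5 Smooth Integer Programs

In this section we prove Theorem 1.7.

### 5.1 The Upper Bound

The saving over [AKK99] comes from using the tangent plane of each polynomial, so that only a second-order error has to be controlled. We need the following special case of Bousquet's inequality [Bou02].

**Lemma 5.1.** *Let $Y_1,\dots,Y_s$ be independent, identically distributed, centered random vectors with $|Y_j|\le b$. Suppose $\sum_j\mathbb E\langle u,Y_j\rangle^2\le\sigma^2$ for all unit vectors $u$. Then for every $\ell>0$, with probability at least $1-e^{-\ell}$, the length $Z=|\sum_jY_j|$ satisfies*
$$Z\le\mathbb EZ+\sqrt{2\ell(\sigma^2+2b\,\mathbb EZ)}+\tfrac13b\ell\le2\,\mathbb EZ+\sigma\sqrt{2\ell}+\tfrac43b\ell.$$

Let $p$ be smooth of degree $d$. Expand its Hessian as $\nabla^2p(y)=\sum_\alpha y^\alpha H_\alpha$, over monomials of degree $|\alpha|\le d-2$. The entries of $H_\alpha$ have absolute value at most $d^2n^{d-2-|\alpha|}$, and there are at most $n^k$ monomials of degree $k$. Define the positive semidefinite matrix
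$$B=d^{-3}n^{2-d}\sum_\alpha(H_\alpha^2)^{1/2}.$$
The columns of $(H_\alpha^2)^{1/2}$ have the same lengths as those of $H_\alpha$. Hence every column of $B$ has length at most $\sqrt n$, and $\|B\|\le n$. Furthermore,
$$|\delta^T\nabla^2p(y)\delta|\le d^3n^{d-2}\,\delta^TB\delta\qquad\text{for all }y\in Q,\ \delta\in\mathbb R^n.$$

Let $B'$ be the part of $B$ with eigenvalues above $\epsilon n$. Put $b_i=B'^{1/2}e_i$ and $f(x)=\frac1n\sum_ix_ib_i$. Since $B'\preceq B^2/(\epsilon n)$, we have $|b_i|^2\le1/\epsilon$. Since $\|B'\|\le n$, we have $\frac1n\sum_i\langle u,b_i\rangle^2\le1$ for unit $u$.

For $\delta\in2Q$ we have $\delta^TB\delta\le n^2|f(\delta)|^2+4\epsilon n^2$. By Taylor's theorem, for $y,y_0\in Q$,
$$|f(y-y_0)|\le14\sqrt\epsilon\quad\Longrightarrow\quad|p(y)-p(y_0)-\nabla p(y_0)^T(y-y_0)|\le100d^3\epsilon n^d.\tag5$$

Construct such a map $f_t$ for each $p_t$. Sample $s=\lceil\epsilon^{-2}+\epsilon^{-1}\ln2K\rceil$ variables uniformly, and estimate $f_t(x)$ by the sample average $\hat f_t$ of $x_ib_i$. Lemma 5.1 applies to $Z=|\hat f_t-f_t(x)|$ with
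$$b=\frac2{s\sqrt\epsilon},\qquad\sigma^2=\frac1s,\qquad\mathbb EZ\le\frac1{\sqrt{\epsilon s}},\qquad\ell=\ln2K.$$
With probability at least $1/2$, all $K$ errors are at most $(2+\sqrt2+\frac83)\sqrt\epsilon<7\sqrt\epsilon$. In this case call the sample *good for $x$*.

Attach to the sample the convex set $\{y\in Q:|f_t(y)-\hat f_t|\le7\sqrt\epsilon\text{ for all }t\}$. By (5), exhaustive sampling achieves error $100d^3\epsilon n^d$.

To count pieces without losing a factor of $n+1$, choose a maximal set $\mathcal P$ of Boolean points at pairwise distance more than $14\sqrt\epsilon$ in the seminorm $\max_t|f_t(\cdot)|$. Some sample is good for at least half of $\mathcal P$. No two of these points agree on that sample, so $|\mathcal P|\le2^{s+1}$.

The balls of radius $14\sqrt\epsilon$ about $\mathcal P$, intersected with $Q$, cover the Boolean points. By (5) they form a $100d^3\epsilon n^d$-linearization. Rescaling $\epsilon$, and noting that $2^n$ single points always suffice, proves part (a).

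### 5.2 One Constraint

It is enough to prove part (b) for $d=2$, since the constraints can then be multiplied by $n^{d-2}$. We first obtain $2^{\Omega(\min\{n,\epsilon^{-2}\})}$ from one constraint.

Let $C$ be the constant of Corollary 3.6, and let $\kappa=1/(4C)$. Let $m$ be the largest power of two not exceeding $\min\{n,(\kappa/8\epsilon)^2\}$. Form $m$ disjoint blocks of $h=\lfloor n/m\rfloor$ variables, and let $y\in[-1,1]^m$ list the block averages. With $H$ a symmetric Hadamard matrix of order $m$, put $p=\frac12h^2y^THy$.

This polynomial is smooth, and $|p|\le\rho:=\frac12h^2m^{3/2}$ on $Q$. The choice of $m$ ensures that $\Delta:=\kappa\rho\ge\epsilon n^2$.

Cover $[-\rho,\rho]$ by $\lceil2/\kappa\rceil$ intervals $I$ of length $\Delta$. Suppose each constraint $p\in I$ has a $\Delta$-cover with at most $N$ pieces. Lemma 2.2 gives a $2\Delta$-linearization of $p$ with at most $\lceil2/\kappa\rceil N$ pieces.

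Restrict it to points that are constant on blocks, with any leftover variables set to 1. The result linearizes an $m$-variable quadratic form whose $m$ singular values all equal $\rho/m$. By Corollary 3.6,
$$\bigl(m-C\ln(2\lceil2/\kappa\rceil N)\bigr)\frac\rho m\le2C\Delta=\frac\rho2.$$
For large $m$ this forces $N=2^{\Omega(m)}$. So one of the constraints $p\in I$ needs that many pieces, and in particular it is feasible.

### 5.3 Many Constraints

Section 5.2 proves part (b) unless $n\ge\epsilon^{-2}$ and $\ln K\ge1/\epsilon$, so assume both. Let $k$ be the largest odd integer not exceeding $1/(40\epsilon)$, and put
$$K'=\min\{K,\ \lfloor e^{n/2400k}/4\rfloor\}.$$
For small $\epsilon$ we have $K'\ge k^2$ and $\ln K'=\Omega(\min\{\ln K,\epsilon n\})$. We use $K'$ constraints and make the others trivial.

Choose $w_1,\dots,w_{K'}\in\{-1,1\}^n$ independently and uniformly, and let $\ell_j(x)=\langle w_j,x\rangle/n$. For each $k$-subset $I$ of the indices, let $x_I$ be the coordinatewise majority of the vectors $w_j$, $j\in I$.

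The number $\ell_j(x_I)$ is an average of $n$ independent signs. Their mean is $0$ if $j\notin I$. If $j\in I$, it is
$$a=\frac1k\,\mathbb E|\zeta_1+\dots+\zeta_k|\ge\frac1{\sqrt{3k}},$$
where the $\zeta_i$ are independent uniform signs. The inequality follows from their second and fourth moments.

Call $I$ *good* if every $\ell_j(x_I)$ is within $a/20$ of its mean. By Hoeffding's inequality, $I$ fails to be good with probability at most $2K'e^{-n/2400k}\le1/2$. Fix the $w_j$ so that at least half of the sets are good, and impose the smooth constraints
$$-n^2\le\frac{n^2}2\,\ell_j(x)\bigl(a-\ell_j(x)\bigr)\le\frac{a^2n^2}{40}\qquad(j\le K').$$

Every good $x_I$ is feasible. Let $I\ne I'$ be good, and take $j\in I\setminus I'$. At the midpoint of $x_I$ and $x_{I'}$, the value of $\ell_j$ is within $a/20$ of $a/2$. The $j$th constraint is therefore violated there by at least
$$\Bigl(\frac18-\frac1{800}-\frac1{40}\Bigr)a^2n^2>\frac{n^2}{40k}\ge\epsilon n^2.$$
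So no piece of an $\epsilon n^2$-cover contains both points. The number of pieces is at least
$$\frac12\binom{K'}k\ge\frac12K'^{\,k/2}=2^{\Omega(\min\{n,\ \epsilon^{-1}\ln K\})}.$$
This completes the proof of Theorem 1.7. □

## 6 A Sparse Cubic Program

In this section we prove Theorem 1.8. Let $G=\mathbb F_2^{\log_2n}$, with characters $\chi_\gamma$. Inner products and $L_p$ norms on $G$ use the uniform probability measure, and $\hat x(\gamma)=\langle x,\chi_\gamma\rangle$. Then
$$p_\oplus(x,y,z)=n^2\sum_\gamma\hat x(\gamma)\hat y(\gamma)\hat z(\gamma).\tag6$$
Write $t(x)=p_\oplus(x,x,x)/n^2=\sum_\gamma\hat x(\gamma)^3$.

### 6.1 Sampling Suffices

By Hoeffding's inequality, a uniform sample of $O(\epsilon^{-2}\ln n)$ variables estimates all Fourier coefficients of $x$ and $y$ to within $\epsilon$, with probability at least $1/2$. Attach to the sample the polytope of points in the cube whose coefficients are within $\epsilon$ of these estimates.

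Expand $p_\oplus$ about any point of the polytope, with increment $(\delta_x,\delta_y,\delta_z)$ to another such point. There are four nonlinear terms, and each contains $\delta_x$ or $\delta_y$. The Fourier coefficients of these two are at most $2\epsilon$ in absolute value, and every factor has $L_2$ norm at most 2. By (6), Cauchy–Schwarz and Parseval, each term is at most $8\epsilon n^2$ in absolute value.

The error is therefore at most $32\epsilon n^2$. Rescaling $\epsilon$ gives the upper bound in part (a).

### 6.2 The Exponent Is Optimal

Let $k=\lfloor(32\epsilon)^{-2}\rfloor$ and $a=(8\sqrt k)^{-1/3}$. We use the norm $\|u\|=(\sum_\gamma|\hat u(\gamma)|^3)^{1/3}$. For each linearly independent $k$-set $I\subseteq G$, define a sum of characters and a Riesz product by
$$u_I=\frac1{2\sqrt k}\sum_{\gamma\in I}\chi_\gamma,\qquad f_I=\frac12\operatorname{Im}\prod_{\gamma\in I}\Bigl(1+\frac{\sqrt{-1}\,\chi_\gamma}{\sqrt k}\Bigr).$$
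Then $t(u_I)=\|u_I\|^3=a^3$ and $|f_I|\le\sqrt e/2<1$. Expanding the product gives
$$\|f_I-u_I\|^3\le\frac18\sum_{j\ge3}\binom kjk^{-3j/2}\le\frac{a^3}k.$$

Randomized rounding of $f_I$ yields a Boolean $x_I$ whose Fourier coefficients are all within $O(\sqrt{(\ln n)/n})$ of those of $f_I$. By Parseval, $\|x_I-f_I\|^3=O(\sqrt{(\ln n)/n})$. So for small $\epsilon$ and $n\ge n_0(\epsilon)$, we have $\|x_I-u_I\|\le a/100$.

If $\|u\|\le a$ and $\|x-u\|\le a/100$, Hölder's inequality gives
$$|t(x)-t(u)|\le3(1.01a)^2\cdot\frac a{100}<\frac{a^3}{30}.$$
Every point $(x_I,x_I,x_I)$ therefore satisfies the constraint $p_\oplus\ge\frac{29}{30}a^3n^2$.

If $|I\cap I'|\le k/2$, then $t(\frac{u_I+u_{I'}}2)\le\frac58a^3$. Hence the midpoint of the corresponding Boolean points violates the constraint by at least
$$\Bigl(\frac{29}{30}-\frac58-\frac1{30}\Bigr)a^3n^2>\frac{n^2}{32\sqrt k}\ge\epsilon n^2.$$

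For $n\ge2^k$ there are at least $(n/2)^k/k!$ independent $k$-sets. Each meets at most $2^kn^{k/2}$ of them in more than $k/2$ elements. For large $n$, a greedy choice thus gives $n^{k/3}$ sets with pairwise intersections at most $k/2$. Every $\epsilon n^2$-cover of the constraint needs that many pieces, and Lemma 2.2 completes part (a).

### 6.3 No Low-Rank Approximation Exists

Let the subspace be the common kernel of at most $cn^{1/3}$ linear forms. Let $F\subseteq\mathbb R^G$ be the span of their $x$-, $y$- and $z$-parts, so that $m=\dim F\le3cn^{1/3}$. It suffices to find $x\perp F$ with $\|x\|_\infty\le1$ and $t(x)\ge0.9$, since $(x,x,x)$ is then the required point. We may assume $m\ge1$.

By Auerbach's lemma, $F$ has a basis $f_1,\dots,f_m$ with $\|f_j\|_1=1$ in which every $f\in F$ has coefficients of absolute value at most $\|f\|_1$. The set $\Omega\subseteq G$ on which $\sum_j|f_j|\le200m$ has measure at least $1-1/200$. The functions $f_j'=f_j1_\Omega$ satisfy $\sum_j\|f_j'\|_2^2\le200m^2$. By Parseval and Cauchy–Schwarz, some $\gamma$ has
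$$\sum_j|\hat f_j'(\gamma)|\le\sqrt{200m^3/n}\le\frac1{400},$$
provided $c$ is small enough.

If $f\in F$ and $\|f\|_1\le2$, then
$$\|\chi_\gamma-f\|_1\ge\langle\chi_\gamma-f,\ \chi_\gamma1_\Omega\rangle\ge1-\frac1{200}-\frac2{400}=0.99.$$
If $\|f\|_1>2$, the same bound follows from the triangle inequality.

By duality there is $x\perp F$ with $\|x\|_\infty\le1$ and $\hat x(\gamma)\ge0.99$. The squares of its other Fourier coefficients sum to at most $0.02$. Hence $t(x)\ge0.99^3-0.02^{3/2}>0.9$, which proves part (b). □

## 7 Conclusion

For a single quadratic polynomial, linearization, exhaustive sampling and approximation by low rank have essentially the same reach. For cubics they do not. The few Fourier coefficients that matter for $p_\oplus$ depend on the solution, so sampling can find them although no small set can be fixed in advance. It would be interesting to characterize the sparse cubics, or the systems of many sparse quadratics, that have polynomial-size linearizations.

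Our proof of Theorem 1.3 uses both sides of the approximation, since it works with whichever sign of eigenvalue is more plentiful. What can be said if the polynomial need only be close to a concave function on each piece? That would be enough for maximization alone. We have also made no effort to optimize the constant in Theorem 1.3, which our proof leaves very large.
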